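# Parameterized $k$-Clustering: Single-exponential in the cost, almost linear in the input

Claude

*Autonomous unpublished manuscript*

**Abstract.** In $k$-Clustering, a multiset of $n$ vectors from $\mathbb Z^d$ has to be split into clusters $C_1,\dots,C_k$ so that
$$\sum_{i=1}^k\min_{c_i\in\mathbb R^d}\sum_{x\in C_i}\|x-c_i\|_p^p\le D.$$
For every $p\in(0,1]$, a range that includes $k$-Median, Fomin, Golovach and Simonov solved this problem in time $2^{O(D\log D)}(nd)^{O(1)}$. We improve both factors at once. For all such $p$ and every $\varepsilon>0$, we solve the problem deterministically in time $O(nd\log n)+2^{O(D)}n^{1+\varepsilon}$, whatever the value of $k$. This is almost linear in the input size, and the dependence on $D$ is optimal under ETH up to the constant in the exponent. The earlier algorithm goes through a problem called Cluster Selection, which we show to need essentially quadratic time under the Hyperclique Hypothesis. We bypass that problem by an exchange argument.

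## 1 Introduction

For $p>0$, the distance of order $p$ between vectors $x,y\in\mathbb R^d$ is
$$\operatorname{dist}_p(x,y)=\|x-y\|_p^p=\sum_{i=1}^d|x[i]-y[i]|^p .$$
The $k$-Clustering problem asks to divide $n$ integer vectors into $k$ groups, each with a freely chosen centroid, so that the total distance from the vectors to their centroids is small. The choice $p=1$ gives $k$-Median, and $p=2$ gives $k$-Means. On binary vectors, all orders $p\in(0,1]$ give the same problem, namely clustering in the Hamming distance, also called Binary $r$-Means.

For $p=1$ the problem is NP-hard already with two clusters [6], and also in the plane [16]. It becomes tractable when the cost $D$ of the clustering is small. Fomin, Golovach and Panolan [7] solved the binary case in time $2^{O(D\log D)}(nd)^{O(1)}$. Fomin, Golovach and Simonov [9, Theorem 1] obtained the same bound for all integer vectors and all $p\in(0,1]$. They also proved W[1]-hardness for $p=0$ and $p=\infty$. Later, Fomin, Golovach and Purohit [8] handled size constraints for Hamming clustering over a fixed alphabet, again with dependence $2^{O(D\log D)}$.

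We know of no published improvement on the bound of [9], which is still the one quoted in recent work [3]. All three algorithms rest on the subhypergraph enumeration of Marx [15], and their polynomial factors are large. In [9], that step alone contributes a factor $n^6d^2$ to the bound.

**Our results and approaches.** We study how fast the following problem can be solved, in terms of both the cost and the input size.

> **$k$-Clustering with distance $\operatorname{dist}_p$**
>
> *Input:* A multiset $X$ of $n$ vectors from $\mathbb Z^d$, an integer $k\ge1$, and a budget $D\ge0$.
>
> *Task:* Determine whether $X$ can be split into (possibly empty) clusters $C_1,\dots,C_k$ with centroids $c_1,\dots,c_k\in\mathbb R^d$ satisfying $\sum_i\sum_{x\in C_i}\operatorname{dist}_p(x,c_i)\le D$.

**Theorem 1.** *For every $p\in(0,1]$ and $\varepsilon\in(0,1]$, $k$-Clustering with distance $\operatorname{dist}_p$ can be solved deterministically in time*
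$$O(nd\log n)+2^{O(D)}\,n^{1+\varepsilon}.$$

The constant in the exponent is $O(1/p+\log(1/\varepsilon))$. The logarithm in the first term comes only from sorting. That term becomes $O(nd)$ if the entries have absolute value $n^{O(1)}$. In particular, the problem is solvable in polynomial time for $D=O(\log n)$, and in almost linear time for $D=o(\log n)$. On a yes-instance the algorithm finds an optimal clustering.

The algorithms of [7, 9] start by using color coding to reduce clustering to the following problem.

> **Cluster Selection with distance $\operatorname{dist}_p$**
>
> *Input:* Disjoint sets $X_1,\dots,X_t\subseteq\mathbb Z^d$ with $m$ vectors in total, positive integer weights $w$, and a budget $D\ge 0$.
>
> *Task:* Determine whether some $x_1\in X_1,\dots,x_t\in X_t$ and $c\in\mathbb R^d$ satisfy $\sum_i w(x_i)\operatorname{dist}_p(x_i,c)\le D$.

One might hope to prove Theorem 1 by speeding up this subroutine. Our second result is evidence that this cannot be done.

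**Theorem 2.** *Let $p\in(0,1]$. Unless the Hyperclique Hypothesis fails, Cluster Selection with distance $\operatorname{dist}_p$ cannot be solved in time $f(D)\,m^{2-\varepsilon}d^{O(1)}$ for any function $f$ and any $\varepsilon>0$. This holds even for binary vectors of unit weight.*

A small example shows why $k$-Clustering is easier. Let the input consist of the incidence vectors of the edges of a graph. The edges of a triangle form a cluster of cost 3, and triangles are not known to be detectable in almost linear time. However, three edges at a common vertex also cost 3. Cluster Selection can forbid this second option, while $k$-Clustering cannot. And if all degrees are small, then triangles are easy to list.

Our main tool, the exchange lemma (Lemma 7), extends this reasoning to arbitrary clusters, multiplicities and orders $p\in(0,1]$. It implies that every centroid of a suitable optimal solution can be rebuilt from *one* input vector by at most $\sqrt D$ nearest-neighbor queries. The choices made along the way take only $O(D)$ bits. We do not use subhypergraph enumeration.

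Some ingredients are borrowed. The basic facts on optimal clusterings and the use of color coding [1] come from [7, 9], although we color only after the centroids have been listed. Growing a center from input vectors is reminiscent of branching algorithms for Closest String, such as [14]. Our decomposition into sparse pieces adapts the errata trees of Cole, Gottlieb and Lewenstein [4]; see also [2].

Finally, a routine reduction shows that the exponent in Theorem 1 has the right order.

**Theorem 3.** *Let $p\in(0,1]$. Unless ETH fails, $k$-Clustering with distance $\operatorname{dist}_p$ cannot be solved in time $2^{o(D)}(nd)^{O(1)}$.*

Table 1 compares the old and new bounds.

| | $k$-Clustering | Cluster Selection |
|---|---|---|
| Earlier algorithm | $2^{O(D\log D)}(nd)^{O(1)}$ [9] | $2^{O(D\log D)}(md)^{O(1)}$ [9] |
| New algorithm | $O(nd\log n)+2^{O(D)}n^{1+\varepsilon}$ [Thm 1] | |
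| Conditionally excluded | $2^{o(D)}(nd)^{O(1)}$ [Thm 3] | $f(D)\,m^{2-\varepsilon}d^{O(1)}$ [Thm 2] |

*Table 1: Running times for $p\in(0,1]$.*

Section 2 fixes notation and states the results we cite. Section 3 reduces the problem to sparse vectors. Section 4 proves Theorem 1, and Section 5 proves Theorems 2 and 3. Section 6 lists open questions.

## 2 Preliminaries and notation

**Vectors.** We fix $p\in(0,1]$ and write $\operatorname{dist}=\operatorname{dist}_p$ and $[q]=\{1,\dots,q\}$. We abbreviate
$$\|x\|=\sum_i|x[i]|^p,$$
with no root taken. The set of nonzero coordinates of $x$ is $\operatorname{supp}(x)$. An integer vector satisfies $|\operatorname{supp}(x)|\le\|x\|$. For $S\subseteq[d]$, the vector $x|_S$ agrees with $x$ on $S$ and is zero on the complement $\bar S$.

Since $p\le1$, the triangle inequality holds in each coordinate, and hence for $\operatorname{dist}$. Comparing coordinate by coordinate gives
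$$\operatorname{dist}(x,c|_{\bar S})\le\operatorname{dist}(x,c)+\big\|c|_{S\cap\operatorname{supp}(x)}\big\|-\big\|c|_{S\setminus\operatorname{supp}(x)}\big\|.\tag{1}$$

**Clusters.** We need two elementary facts.

**Proposition 1** ([9, Proposition 1 and Claim 4.1]). *Every yes-instance has a solution in which equal vectors lie in the same cluster. Every cluster, weighted or not, has an optimal centroid whose value in each coordinate is the value of some vector of the cluster in that coordinate.*

**Algorithmic tools.** We use perfect hash families and longest common prefix queries.

**Proposition 2** ([17]). *For $2\le q\le N$, one can construct in time $2^{O(q)}N\log N$ a family of $2^{O(q)}\log N$ maps $[N]\to[q]$ such that every set of at most $q$ elements is mapped injectively by one of them.*

**Proposition 3** ([5, 10]). *A string of length $N$ over $[N]$ can be preprocessed in time $O(N)$ so that the length of the longest common prefix of any two suffixes is found in constant time.*

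**Model of computation.** We work on a RAM whose words can hold an input entry. For $p=1$ all costs are integers. For $p<1$ they may be irrational, and we count evaluating $a^p$, adding costs and comparing costs as unit operations.

This convention is unnecessary if $p$ is a fixed rational and $D$ is an integer. The algorithm can discard all values above $2D$, so it only compares sums of $O(D)$ terms $a^p\le 2D$. The difference of two such sums is an algebraic integer of degree $2^{O(D)}$ whose conjugates have modulus $O(D^2)$. If it is nonzero, the product of its conjugates has modulus at least one. Thus $2^{O(D)}$ bits of precision determine its sign.

**Complexity.** The Exponential Time Hypothesis (ETH) [11] asserts that 3-SAT on $N$ variables requires time $2^{\Omega(N)}$. It implies that Independent Set on $N$-vertex graphs of maximum degree three has no $2^{o(N)}$-time algorithm [11, 12].

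A *hyperclique* in a 3-uniform hypergraph is a set of vertices all of whose triples are hyperedges. We use the 3-uniform case of the *Hyperclique Hypothesis* [13, Hypothesis 1.4]: for every fixed $q>3$, finding a hyperclique of size $q$ in an $N$-vertex 3-uniform hypergraph requires time $N^{q-o(1)}$.

## 3 From $k$-Clustering to sparse vectors

Let $P$ be the set of distinct vectors of $X$, with a fixed linear order. Let $w(x)$ be the multiplicity of $x\in P$. Put
$$\ell=|P|-k,\qquad \Delta=\lfloor D\rfloor .$$
If $\ell\le0$, there is a clustering of cost zero, so we assume $\ell\ge1$. Only clusters with at least two distinct vectors cost anything, and we record only these.

**Definition (Stars and packings).** A *star* is a pair $(C,c)$ with $C\subseteq P$, $|C|\ge2$ and $c\in\mathbb Z^d$. Its cost is $\sum_{x\in C}w(x)\operatorname{dist}(x,c)$. A *packing* is a family of stars whose sets $C$ are pairwise disjoint and satisfy $\sum(|C|-1)=\ell$. Its cost is the total cost of its stars.

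**Observation 1.** *The instance is a yes-instance if and only if some packing has cost at most $D$.*

*Proof.* A packing, together with one cluster for each unused vector of $P$, is a clustering with $|P|-\ell=k$ clusters. Conversely, Proposition 1 turns a solution into disjoint stars of total cost at most $D$ with $\sum(|C|-1)\ge\ell$. Remove vectors from the stars one at a time until equality holds, dropping any star left with a single vector. ∎

A packing uses at most $2\ell$ vectors, because $|C|\le2(|C|-1)$. A star costs at least $|C|-1$, so we may assume $1\le\ell\le\Delta$.

We also lower every weight exceeding $\Delta+1$ to $\Delta+1$. Both before and after this change, such a vector can belong to a star of cost at most $D$ only if it equals the centroid. So the stars of cost at most $D$, and their costs, are unaffected.

Next we cover $P$ by sets that become sparse after a translation.

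**Definition (Cells).** A *cell* is a pair $(o,Y)$ with $o\in\mathbb Z^d$ and $Y\subseteq P$ such that $|\operatorname{supp}(y-o)|\le\Delta$ for all $y\in Y$. We call $o$ its *origin*.

A cell is stored by listing, for every $y\in Y$, the index of $y$ in $P$ and the nonzero entries of $y-o$. The origin itself is never written down. Put
$$h=\lfloor\log_2n\rfloor,\qquad \Lambda=\binom{h+\Delta+2}{\Delta+1}.$$

**Lemma 4.** *In time $O(nd\log n+\Lambda n(\Delta+\log n))$ one can compute a family of cells $(o,Y)$ such that*

1. *the sizes of the sets $Y$ sum to at most $\Lambda n$, and*
2. *for every star $(C,c)$ of cost at most $D$, some cell has $C\subseteq Y$.*

*Proof.* We define a rooted tree. A node at depth $j$ is a pair $(o,Y)$ with $o\in\mathbb Z^j$ and $\emptyset\ne Y\subseteq P$. Each $y\in Y$ differs from $o$ in at most $\Delta$ of the first $j$ coordinates. The root has $Y=P$.

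Consider a node $(o,Y)$ at depth $j-1<d$. Let $a^*$ be a most frequent value of $y[j]$ over $y\in Y$, ignoring weights. We say that $y\in Y$ *deviates* at this node if $y[j]\ne a^*$. The node has two kinds of children.

- The *main child* appends $a^*$ to $o$. It keeps those $y\in Y$ that differ from the extended vector in at most $\Delta$ of the first $j$ coordinates.
- For every other value $a$ that occurs, a *side child* appends $a$ to $o$ and keeps those $y\in Y$ with $y[j]=a$. It has at most $|Y|/2$ vectors.

The cells are the nodes at depth $d$.

*Covering.* Let $(C,c)$ have cost at most $D$. Each coordinate in which the vectors of $C$ are not all equal costs at least 1. Hence there are at most $\Delta$ such coordinates.

Walk down from the root as follows. If all vectors of $C$ have the same value $a\ne a^*$ in the current coordinate, go to the side child for $a$. Otherwise go to the main child. Along this walk, a vector of $C$ can differ from $o$ only where $C$ is not constant. So no vector of $C$ is ever dropped, which proves (2).

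*Size.* Fix $x\in P$. The nodes containing $x$ form a subtree that includes the root. Give each of them a word over $\{\mathsf M,\mathsf S\}$ with one letter for each proper ancestor at which $x$ deviates. The letter records whether the path continues to the main child or to the unique side child containing $x$.

The nodes with a given word form a downward path. This path ends at the first node that is a cell or at which $x$ deviates. Each $\mathsf M$ adds a mismatch between $x$ and $o$, and each $\mathsf S$ at least halves $Y$. Thus the number of words is at most
$$\sum_{a=0}^{\Delta}\sum_{b=0}^{h}\binom{a+b}{a}=\Lambda-1 .$$
So $x$ lies in at most $\Lambda$ cells, which proves (1). It also deviates at no more than $\Lambda$ nodes.

*Running time.* Sort each coordinate and replace its entries by their ranks, keeping the original entries as well. This takes time $O(nd\log n)$. Radix sort then gives $P$ and $w$ in time $O(nd)$. Apply Proposition 3 to the concatenation of the rank vectors. For any two vectors and any $j$, we can now find in constant time the first coordinate after $j$ in which they differ.

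We process separately each path that starts at the root or at a side child and then follows main children. Along it we maintain:

- the set $Y$, in a balanced search tree with subtree sizes;
- for each $y\in Y$, the list of nonzero entries of $y-o$ found so far;
- a priority queue holding, for each two consecutive vectors of $Y$, the first unprocessed coordinate in which they differ, if there is one.

If the queue is empty, nobody deviates on the rest of the path, and we output the cell.

Otherwise let $j$ be the smallest key. Nobody deviates before coordinate $j$, so we jump to it. Extract the $g$ pairs with key $j$. They cut $Y$ into $g+1$ runs with constant $j$-th entry, and the run lengths give $a^*$ in time $O(g\log n)$. Let $b$ be the number of deviating vectors. Every extracted pair contains one of them, so $1\le g\le2b$.

We list the deviating vectors and copy them, with their lists, to the side children. We then extend their lists in the main child and delete the vectors whose lists have more than $\Delta$ entries. Finally, we update the keys of the $O(b)$ affected pairs. The whole step takes time $O(b(\Delta+\log n))$.

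Initializing a side child is charged to the deviations that created it. There are at most $\Lambda n$ deviations in total, and the bound follows. ∎

## 4 The algorithm for distances with $p\in(0,1]$

From now on, "cell" means a cell of the family from Lemma 4. **Whenever we work inside a cell $(o,Y)$, we translate the space so that $o=0$.** Thus $|\operatorname{supp}(y)|\le\Delta$ for all $y\in Y$. In this section the constants hidden by $O(\cdot)$ are absolute.

### 4.1 Nearest vectors in a cell

All our enumeration bounds follow from one estimate.

**Lemma 5.** *Let $q\ge1$, $R\ge1$ and $s\le qR$. At most $e^{3R/p}$ vectors $v\in\mathbb Z^s$ satisfy $\|v\|\le R/q$. They can be listed in time polynomial in $s$ per vector.*

*Proof.* Put $\theta=e^{-2/p}/q$. For a nonzero integer $a$ we have $|a|^p\ge1+p\ln|a|$, so $\theta^{|a|^p}\le\theta/a^2$. Hence $\sum_{a\in\mathbb Z}\theta^{|a|^p}\le1+4\theta$. The number of vectors is therefore at most
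$$\theta^{-R/q}\sum_{v\in\mathbb Z^s}\theta^{\|v\|}\le\theta^{-R/q}e^{4\theta s}\le\exp\Big(\frac{2R}{p}+R\,\frac{\ln q}{q}+4e^{-2}R\Big)\le e^{3R/p}.$$
The last step uses $e^{-1}+4e^{-2}<1$. Depth-first search lists the vectors, since every prefix within the bound can be completed by zeros. ∎

Fix a cell with vector set $Y$, and let $z\in\mathbb Z^d$. The *price* of $y\in Y$ at $z$ is $w(y)\operatorname{dist}(y,z)$. Sort the vectors of price at most $D$ by price, breaking ties by the order on $P$. Let $L(z)$ be the list of the first $2\ell$ of them, or of all of them if there are fewer. The following is immediate.

**Observation 2.** *Suppose that $y\in Y\setminus L(z)$ has price at most $D$ at $z$. Then $L(z)$ has exactly $2\ell$ vectors, and none of them has a higher price at $z$ than $y$.*

**Lemma 6.** *After preprocessing a cell in time $2^{O(D)}|Y|\log n$, the list $L(z)$ can be computed in time $2^{O(D/p)}\log n$ for any $z\in\mathbb Z^d$ with $|\operatorname{supp}(z)|\le2\Delta$.*

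*Proof.* For each $y\in Y$ and each $S\subseteq\operatorname{supp}(y)$ with $\operatorname{dist}(y,y|_S)\le D$, put $y$ into a bucket with key $(y|_S,w(y))$. In the bucket $(v,\omega)$, keep only the $2\ell$ vectors closest to $v$, breaking ties by the order on $P$. Store the nonempty buckets in a balanced search tree.

Given $z$, visit all buckets $(v,\omega)$ with $\operatorname{supp}(v)\subseteq\operatorname{supp}(z)$, $\operatorname{dist}(v,z)\le D$ and $\omega\in[\Delta+1]$. By Lemma 5 with $q=1$ and $R=2D$, there are $2^{O(D/p)}$ such keys. It suffices to show that every $y\in L(z)$ is found in a visited bucket. Sorting the vectors found by price then gives $L(z)$.

Let $y\in L(z)$ and $v=y|_{\operatorname{supp}(z)}$. Then
$$\operatorname{dist}(y,v)+\operatorname{dist}(v,z)=\operatorname{dist}(y,z)\le D.$$
So $y$ was put into the bucket $(v,w(y))$, and this bucket is visited.

Suppose that $y$ was not kept there. Each of the $2\ell$ kept vectors $y'$ has weight $w(y)$ and satisfies
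$$\operatorname{dist}(y',z)\le\operatorname{dist}(y',v)+\operatorname{dist}(v,z)\le\operatorname{dist}(y,z).$$
If equality holds throughout, then $y'$ and $y$ are equally far from $v$, so $y'$ precedes $y$ in $P$. Thus $2\ell$ vectors come before $y$ in the order defining $L(z)$, a contradiction. ∎

### 4.2 The exchange lemma

Suppose that we have a yes-instance. A packing is *placed* if each of its stars $(C,c)$ is assigned a cell $(o,Y)$ with $C\subseteq Y$. By Lemma 4, every packing of cost at most $D$ can be placed.

**Definition (Reduced packing).** A placed packing is *reduced* if it has minimum cost and, subject to this, minimizes the sum of $|\operatorname{supp}(c-o)|$ over its stars.

A reduced packing exists and costs at most $D$. Fix one of its stars $(C,c)$ and work inside the assigned cell. For $x\in C$, let
$$\mu(x)=\sum_{i\notin\operatorname{supp}(x)}|c[i]|^p$$
measure the part of the centroid that $x$ misses. Clearly $\mu(x)\le\operatorname{dist}(x,c)$.

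In the next lemma, one should think of $u$ as the part of $c$ already found and of $B$ as the coordinates still unknown. The lemma says that a query at $u$, with a few coordinates erased, reveals a vector that meets $B$. The number of erased coordinates is bounded in terms of the progress made.

**Lemma 7 (Exchange lemma).** *Let $B$ be a nonempty subset of $\operatorname{supp}(c)$ such that $\|c|_B\|\le\mu(x)$ for all $x\in C$, and let $u=c|_{\bar B}$. Then there are $y\in C$ and $Z\subseteq\operatorname{supp}(u)$ such that, with $A=B\cap\operatorname{supp}(y)$,*
$$A\ne\emptyset,\qquad |Z|\le2\|c|_A\|,\qquad y\in L(u|_{\bar Z}).$$

*Proof.* Let $U$ be the set of vectors of $C$ whose support meets $B$. If $U$ were empty, then by (1) the star $(C,u)$ would be cheaper than $(C,c)$. So $U\ne\emptyset$.

Choose $y\in U$ with the lowest price at $c$. Put $A=B\cap\operatorname{supp}(y)$ and $\alpha=\|c|_A\|\ge1$. Define
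$$\Phi(z)=|U|\,w(y)\operatorname{dist}(y,z)+\sum_{x\in C\setminus U}w(x)\operatorname{dist}(x,z).$$
This is what the cluster would cost with centroid $z$ if every vector of $U$ were replaced by a copy of $y$. By the choice of $y$, the value $\Phi(c)$ is at most the cost of $(C,c)$.

**Claim 4.1.** *There is $Z\subseteq\operatorname{supp}(u)$ with $|Z|\le2\alpha$ and $\Phi(u|_{\bar Z})\le\Phi(c)$.*

*Proof of the claim.* Let $F=\operatorname{supp}(u)\setminus\operatorname{supp}(y)$. By the assumption on $B$,
$$\|c|_B\|\le\mu(y)=\|c|_F\|+\|c|_B\|-\alpha .$$
Hence $\|c|_F\|\ge\alpha$.

Consider any $Z\subseteq F$, and put $\zeta=\|c|_Z\|$ and $z=u|_{\bar Z}$. We apply (1) with $S=B\cup Z$. The support of $y$ meets $S$ exactly in $A$ and avoids $Z$. The support of a vector $x\in C\setminus U$ meets $S$ only inside $Z$ and avoids $A$. Therefore
$$\operatorname{dist}(y,z)\le\operatorname{dist}(y,c)+(\alpha-\zeta),$$
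$$\operatorname{dist}(x,z)\le\operatorname{dist}(x,c)-(\alpha-\zeta)\quad\text{for } x\in C\setminus U.$$
Summing with weights gives
$$\Phi(z)\le\Phi(c)+\sigma(\alpha-\zeta),\qquad\text{where }\ \sigma=|U|\,w(y)-\sum_{x\in C\setminus U}w(x).$$

If $\sigma\le0$, take $Z=\emptyset$. If $\sigma>0$, take an inclusion-minimal $Z\subseteq F$ with $\zeta\ge\alpha$. Every coordinate of $Z$ contributes at least 1 to $\zeta$, so minimality gives $|Z|-1<\alpha$, and hence $|Z|\le2\alpha$. In both cases $\sigma(\alpha-\zeta)\le0$. ∎

Take $Z$ from the claim and let $z=u|_{\bar Z}$. The price of $y$ at $z$ is at most $\Phi(z)\le\Phi(c)\le D$.

Suppose that $y\notin L(z)$. By Observation 2, $L(z)$ consists of $2\ell$ vectors of the cell whose prices at $z$ do not exceed that of $y$. The packing uses at most $2\ell-|U|$ vectors outside $U$. So there is a set $U'\subseteq L(z)$ of size $|U|$ that avoids $C\setminus U$ and all other stars.

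Replace $(C,c)$ by $((C\setminus U)\cup U',z)$, assigned to the same cell. The new star has the same number of vectors, so we again have a placed packing. The cost of the new star is at most $\Phi(z)$, and hence at most the cost of $(C,c)$. Moreover, $\operatorname{supp}(z)$ is a proper subset of $\operatorname{supp}(c)$, because $B\neq\emptyset$. This contradicts the packing being reduced. ∎

### 4.3 Enumerating centroids

Repeated use of Lemma 7 builds a centroid in the following way.

**Definition (Derivations and candidates).** A *derivation* of length $r\ge0$ in a cell consists of a vector $y_0\in Y$, an integer vector $u_0$, and triples $(Z_i,y_i,v_i)$ for $i\in[r]$. Writing $u_i=u_{i-1}+v_i$, we require:

- **(a)** $\operatorname{supp}(u_0)\subseteq\operatorname{supp}(y_0)$ and $\operatorname{dist}(u_0,y_0)\le D$;
- **(b)** $Z_i\subseteq\operatorname{supp}(u_{i-1})$ and $y_i\in L(u_{i-1}|_{\bar Z_i})$;
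- **(c)** $v_i$ is a nonzero integer vector with $\operatorname{supp}(v_i)\subseteq\operatorname{supp}(y_i)$;
- **(d)** $\sum_i\|v_i\|\le D/(r+1)$ and $\sum_i|Z_i|\le2D/(r+1)$.

The last vector $u_r$ of a derivation is called a *candidate* of the cell.

**Lemma 8.** *The centroid of every star of a reduced packing is a candidate of the cell assigned to that star.*

*Proof.* Let $(C,c)$ be such a star. Choose $y_0\in C$ minimizing $\mu$. Put $B_0=\operatorname{supp}(c)\setminus\operatorname{supp}(y_0)$ and $u_0=c|_{\bar B_0}$. Then (a) holds, since $u_0=c|_{\operatorname{supp}(y_0)}$ and so $\operatorname{dist}(u_0,y_0)\le\operatorname{dist}(c,y_0)\le D$.

We have $\|c|_{B_0}\|=\mu(y_0)$. Hence Lemma 7 applies to every nonempty subset of $B_0$. As long as $B_{i-1}\ne\emptyset$, apply it to $B_{i-1}$, obtaining $y_i$, $Z_i$ and $A_i=B_{i-1}\cap\operatorname{supp}(y_i)$. Set
$$v_i=c|_{A_i},\qquad B_i=B_{i-1}\setminus A_i .$$
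Then $u_i=c|_{\bar B_i}$, and (b) and (c) hold. The sets $B_i$ shrink strictly, so $u_r=c$ for some $r$.

The support of $y_i$ meets $B_{i-1}$, while the supports of $y_0,\dots,y_{i-1}$ do not. Thus $y_0,\dots,y_r$ are $r+1$ distinct vectors of $C$. Each of them is at distance at least $\mu(y_0)$ from $c$. Consequently
$$\sum_i\|v_i\|=\mu(y_0)\le\frac{D}{r+1}.$$
Together with $|Z_i|\le2\|v_i\|$, this gives (d). ∎

Condition (d) says that a longer derivation has a proportionally smaller budget. This keeps the number of candidates single-exponential.

**Lemma 9.** *A cell has $2^{O(D/p)}|Y|$ candidates. All candidates $c$, together with their lists $L(c)$, can be computed in time $2^{O(D/p)}|Y|\log n$.*

*Proof.* By (c) and (d), $r\le\sum_i\|v_i\|\le D/(r+1)$, so $r\le\sqrt D$. The vectors $v_i$ have at most $\Delta$ nonzero entries in total. Hence $|\operatorname{supp}(u_i)|\le2\Delta$ for all $i$.

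Fix $r$ and $y_0$. We encode a derivation by four items. Supports are read in increasing order, and short blocks are padded with zeros.

1. The entries of $u_0-y_0$ on $\operatorname{supp}(y_0)$. They form a vector $v\in\mathbb Z^\Delta$ with $\|v\|\le D$.
2. The entries of $v_i$ on $\operatorname{supp}(y_i)$, concatenated over $i$. They form a vector $v\in\mathbb Z^{r\Delta}$ with $\|v\|\le D/(r+1)$.
3. The characteristic vectors of $Z_i$ within $\operatorname{supp}(u_{i-1})$, concatenated over $i$. They form a vector $v\in\mathbb Z^{2r\Delta}$ with $\|v\|\le2D/(r+1)$.
4. The position of $y_i$ in the list $L(u_{i-1}|_{\bar Z_i})$, for each $i$.

Apply Lemma 5 with $(q,R)$ equal to $(1,D)$, $(r+1,D)$ and $(r+1,2D)$, respectively. Each of the first three items has $2^{O(D/p)}$ possible values. The fourth has at most $(2\ell)^r\le(2D)^{\sqrt D}=2^{O(D)}$ values.

A code determines $u_0$ and then, for $i=1,\dots,r$ in turn, $Z_i$, $y_i$, $v_i$ and $u_i$. Decoding it and computing $L(u_r)$ takes $r+1$ queries to the structure of Lemma 6. We do this for all $r$, all $y_0\in Y$ and all codes, discarding the codes that do not describe a derivation. ∎

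### 4.4 Assembling the clustering

Call a star $(C,c)$ *listed* if, in some cell, $c$ is a candidate and $C\subseteq L(c)$.

**Lemma 10.** *Every yes-instance has a minimum-cost packing consisting of listed stars.*

*Proof.* Start with a reduced packing. By Lemma 8, its centroids are candidates of the assigned cells. We keep these centroids and cells fixed.

Suppose that a star $(C,c)$ contains a vector $x\notin L(c)$. By Observation 2, $L(c)$ has $2\ell$ vectors whose prices at $c$ are at most that of $x$. The packing uses at most $2\ell-1$ vectors other than $x$, so some vector of $L(c)$ is unused. Substitute it for $x$.

This does not increase the cost, and it reduces the number of vectors lying outside the list of their star. Repeating the step proves the lemma. ∎

We can now prove the main result.

**Theorem 1 (restated).** *For every $p\in(0,1]$ and $\varepsilon\in(0,1]$, $k$-Clustering with distance $\operatorname{dist}_p$ can be solved deterministically in time $O(nd\log n)+2^{O(D)}n^{1+\varepsilon}$, where the constant in the exponent depends on $p$ and $\varepsilon$.*

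*Proof.* Compute the cells by Lemma 4 and their candidates by Lemma 9. Each list $L(c)$ has at most $4^\ell$ subsets. So there are $2^{O(D/p)}\Lambda n$ listed stars, and we compute all of them with their costs. By Observation 1 and Lemma 10, it remains to find a cheapest packing of listed stars.

Let $q=\min(2\ell,|P|)$, and take the colorings $\chi:P\to[q]$ from Proposition 2. Fix one of them. For $S\subseteq[q]$, let $g(S)$ be the least cost of a listed star $(C,c)$ such that $\chi$ maps $C$ bijectively onto $S$. Set $g(S)=\infty$ if there is none. One pass over the listed stars computes $g$.

Put $T(S,0)=0$, and for $1\le j\le\ell$ put
$$T(S,j)=\min\big\{g(S')+T(S\setminus S',\,j-|S'|+1)\ :\ S'\subseteq S,\ 2\le|S'|\le j+1\big\},$$
where the minimum of the empty set is $\infty$. By induction, $T(S,j)$ is the least cost of a family of listed stars with $\sum(|C|-1)=j$ that uses only colors from $S$, each at most once.

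Such stars are pairwise disjoint, so a finite value $T([q],\ell)$ is the cost of a packing. Conversely, a packing uses at most $q$ vectors, and some $\chi$ is injective on them. We therefore answer yes exactly when $T([q],\ell)\le D$ for some $\chi$. Tracing back the smallest value gives an optimal clustering.

There are $2^{O(D)}\log n$ colorings, and each takes time $2^{O(D/p)}\Lambda n$. The total running time is
$$O(nd\log n)+2^{O(D/p)}\,\Lambda\,n\log n .\tag{2}$$

To bound $\Lambda$, let $\delta=\varepsilon/2$. The binomial theorem gives $\Lambda\delta^{\Delta+1}\le(1+\delta)^{h+\Delta+2}$. Hence
$$\Lambda\le(1+\delta)^{h+1}(1+1/\delta)^{\Delta+1}\le2\,n^{3\varepsilon/4}(3/\varepsilon)^{\Delta+1}.$$
Since $\log n=O(n^{\varepsilon/4}/\varepsilon)$, the second term of (2) is $2^{O(D/p+D\log(1/\varepsilon))}n^{1+\varepsilon}$. ∎

## 5 Lower bounds

Both reductions produce distinct binary vectors of unit weight. By Proposition 1, the centroids can then be taken binary. So $\operatorname{dist}_p$ is the Hamming distance for every $p\in(0,1]$.

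### 5.1 Cluster Selection needs quadratic time

As in the reductions of [13], we describe a hyperclique by its large overlapping subsets.

**Theorem 2 (restated).** *Let $p\in(0,1]$. Unless the Hyperclique Hypothesis fails, Cluster Selection with distance $\operatorname{dist}_p$ cannot be solved in time $f(D)\,m^{2-\varepsilon}d^{O(1)}$ for any function $f$ and any $\varepsilon>0$. This holds even for binary vectors of unit weight.*

*Proof.* Suppose that an algorithm runs in time $f(D)m^{2-\varepsilon}d^{b}$, where we may assume $\varepsilon\le1$. Fix an integer $s\ge\max\{3,(b+2)/\varepsilon\}$ and put $q=2s-1$. Consider a 3-uniform hypergraph with vertex set $V$, where $|V|=N$.

The coordinates are the pairs in $[q]\times V$. For every $s$-element set $I\subseteq[q]$ we create a group $X_I$. For each injection $\varphi:I\to V$ whose image is a hyperclique, $X_I$ contains the characteristic vector of $\{(i,\varphi(i)):i\in I\}$. If a group is empty, there is no hyperclique of size $q$.

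There are $t=\binom qs$ groups, and each $i\in[q]$ belongs to $a=ts/q>t/2$ of the sets $I$. We set $D=q(t-a)$.

Select one vector from each group, and fix $i\in[q]$. Let $a_v$ be the number of selected vectors with a one in coordinate $(i,v)$, so that $\sum_va_v=a$. With an optimal centroid, the coordinates $\{i\}\times V$ cost $\sum_v\min(a_v,t-a_v)$. There are two cases.

- If $a_v\le t/2$ for all $v$, this sum equals $a>t-a$.
- Otherwise exactly one $v$ has $a_v>t/2$, and the sum equals $t-a+2(a-a_v)$.

So the total cost is at most $D$ if and only if, for every $i$, all selected injections defined at $i$ agree there. In that case they are restrictions of a single map $[q]\to V$. Every triple of indices lies in some $I$, so this map is injective and its image is a hyperclique. Conversely, a hyperclique of size $q$ gives such a selection.

The instance has $m=O(N^s)$ and $d=qN$, and $D$ is a constant. It is built in time $O(N^{s+1})$ and solved in time $O(N^{2s-\varepsilon s+b})$. Both bounds are $O(N^{q-1})$, contrary to the hypothesis. ∎

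### 5.2 No subexponential dependence on $D$

**Theorem 3 (restated).** *Let $p\in(0,1]$. Unless ETH fails, $k$-Clustering with distance $\operatorname{dist}_p$ cannot be solved in time $2^{o(D)}(nd)^{O(1)}$.*

*Proof.* We reduce from Independent Set on graphs of maximum degree three. Subdividing an edge twice raises the independence number by exactly one [18]. So, at a linear increase in size, we may assume that the graph $G$ is triangle-free. Let $q\ge1$ be the required size of an independent set.

Attach pendant vertices until every vertex of $G$ has degree exactly three, and call the resulting graph $H$. If $3q>|E(H)|$, the answer is no. Otherwise let $X$ consist of the incidence vectors of the edges of $H$. Put $k=|E(H)|-2q$ and $D=3q$, so that $\ell=2q$.

We claim that a star $(C,c)$ with binary centroid and $t=|C|$ costs at least $\frac32(t-1)$. Moreover, equality is possible only if $C$ consists of the three edges at one vertex.

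If $c$ has an even number of ones, all distances are even and at most one is zero. The cost is then at least $2(t-1)$.

Otherwise all distances are odd. If $c$ has a single one, at most three vectors are at distance 1, namely the edges at that vertex. If $c$ has three ones, at most two are, since $H$ is triangle-free. If $c$ has more ones, none is. So the cost is at least 2 for $t=2$, and at least $3t-6>\frac32(t-1)$ for $t\ge4$. For $t=3$ it is at least 3, with equality only in the stated case. This proves the claim.

The three edges at a vertex do form a star of cost 3. Hence a packing of cost at most $D=\frac32\ell$ exists if and only if $H$ has $q$ vertices of degree three with pairwise disjoint sets of incident edges. These are exactly the independent sets of size $q$ in $G$. Since $D=O(|V(G)|)$, the theorem follows. ∎

## 6 Conclusion and open problems

For every $p\in(0,1]$, we solved $k$-Clustering in time single-exponential in the cost and almost linear in the input size. The proof uses the range of $p$ at both ends. Lemma 5 fails for $p=0$, while the triangle inequality and the integrality of centroids fail for $p>1$.

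Our bound is almost linear rather than linear. For constant $D$, the factor $\Lambda$ in (2) is a power of $\log n$ whose exponent grows with $D$. Can the problem be solved in time $f(D)\,nd\log^{O(1)}n$ with an absolute exponent? The case of $n$ distinct binary vectors and $k=n-1$ is a natural first step, as it asks whether two vectors are within Hamming distance $D$.

We made no attempt to optimize the base of the exponential, and its best value remains open. It would also be interesting to know whether clustering with size constraints [8] admits a bound like that of Theorem 1. Our exchange argument does not apply there directly, because it may replace a vector by one of a different multiplicity.

## References

[1] N. Alon, R. Yuster, U. Zwick. Color-coding. *J. ACM* 42(4), 1995.

[2] P. Charalampopoulos, M. Crochemore, C. S. Iliopoulos, T. Kociumaka, S. P. Pissis, J. Radoszewski, W. Rytter, T. Waleń. Linear-time algorithm for long LCF with $k$ mismatches. *CPM* 2018.

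[3] V. Cohen-Addad, Karthik C. S., D. Saulpic, C. Schwiegelshohn. Almost-optimal upper and lower bounds for clustering in low dimensional Euclidean spaces. arXiv:2603.09846, 2026.

[4] R. Cole, L.-A. Gottlieb, M. Lewenstein. Dictionary matching and indexing with errors and don't cares. *STOC* 2004.

[5] M. Farach. Optimal suffix tree construction with large alphabets. *FOCS* 1997.

[6] U. Feige. NP-hardness of hypercube 2-segmentation. arXiv:1411.0821, 2014.

[7] F. V. Fomin, P. A. Golovach, F. Panolan. Parameterized low-rank binary matrix approximation. *ICALP* 2018; arXiv:1803.06102.

[8] F. V. Fomin, P. A. Golovach, N. Purohit. Parameterized complexity of categorical clustering with size constraints. *WADS* 2021; arXiv:2104.07974.

[9] F. V. Fomin, P. A. Golovach, K. Simonov. Parameterized $k$-Clustering: The distance matters! arXiv:1902.08559, 2019. Conference version: Parameterized $k$-Clustering: Tractability island, *FSTTCS* 2019. Statement numbers refer to the arXiv version.

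[10] D. Harel, R. E. Tarjan. Fast algorithms for finding nearest common ancestors. *SIAM J. Comput.* 13(2), 1984.

[11] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.* 63(4), 2001.

[12] D. S. Johnson, M. Szegedy. What are the least tractable instances of max independent set? *SODA* 1999.

[13] A. Lincoln, V. Vassilevska Williams, R. Williams. Tight hardness for shortest cycles and paths in sparse graphs. *SODA* 2018; arXiv:1712.08147.

[14] B. Ma, X. Sun. More efficient algorithms for closest string and substring problems. *SIAM J. Comput.* 39(4), 2009.

[15] D. Marx. Closest substring problems with small distances. *SIAM J. Comput.* 38(4), 2008.

[16] N. Megiddo, K. J. Supowit. On the complexity of some common geometric location problems. *SIAM J. Comput.* 13(1), 1984.

[17] M. Naor, L. J. Schulman, A. Srinivasan. Splitters and near-optimal derandomization. *FOCS* 1995.

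[18] S. Poljak. A note on stable sets and colorings of graphs. *Comment. Math. Univ. Carolinae* 15(2), 1974.
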